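\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\D}{\mathcal D}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Admissibility Lower Bounds for Every Similarity Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of turning a kernel with margin $\gamma$ into a good similarity function in the supervised learning model of Kar and Jain. The cost is the size of the landmark weights needed to reach excess loss $\epsilon$. Known lower bounds assume that the similarity function is the kernel itself, and they do not exceed $1/(\epsilon\gamma^2)$. We prove lower bounds for every fixed bounded similarity function, including indefinite, asymmetric and discontinuous ones. For the loss $|a-b|^q$ the optimal weight bound is $1/(\epsilon\gamma^{q+1})$ up to logarithmic factors, and the kernel attains it. For a loss of exponential growth, no fixed similarity function achieves a polynomial bound. These results hold for noiseless linear targets with values in $[-1,1]$. For ranking $m$ documents, we improve the bound $O(m^{3/2}\epsilon^{-3/2}\gamma^{-3})$ of Kar and Jain to the tight $\Theta(m\epsilon^{-1}\gamma^{-3})$. Finally, we show that randomization removes the obstruction. At any fixed accuracy, a similarity function drawn without knowledge of the problem fits noiseless linear targets with weights $O(\gamma^{-1}\log^2(1/\gamma))$, even under the exponential loss.
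\end{abstract}

\section{Introduction}

This paper asks how far the admissibility guarantees for learning with similarity functions can be improved. Kar and Jain \cite{kj12}, extending the classification model of Balcan and Blum \cite{bb}, call a similarity function $K$ good if some predictor $x\mapsto\E_{x'}[w(x')K(x,x')]$ with $|w|\le B$ has small loss. Their guarantees on the numbers of landmarks and labels are polynomial in $B$. An \emph{admissibility} theorem bounds $B$ on problems that a positive semi-definite (PSD) kernel solves at margin $\gamma$. It thus measures what is lost in passing from kernels to similarities.

For regression and ordinal regression, \cite{kj12} obtains $B=O(1/(\epsilon\gamma^2))$ at excess loss $\epsilon$ and gives a matching example. Three questions remain. 1) The example only shows that \emph{the kernel itself} is a poor similarity function. The model allows any bounded function, so another one might serve the same problems far better. 2) The model allows any convex loss, but the example concerns Lipschitz losses. 3) For ranking, which uses the squared loss, the bound rises to $O(m^{3/2}\epsilon^{-3/2}\gamma^{-3})$ and no lower bound is given.

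We show that one expression governs all three questions. For a convex loss $\ell(|a-b|)$, the kernel needs weights of size
\[
\frac{\ell(\Theta(1/\gamma))}{\epsilon\gamma}.
\]
Every other fixed similarity function obeys the same lower bound, with $1/\gamma$ divided by the logarithm of the weight bound. Thus the absolute loss squares the inverse margin, the squared loss cubes it, and the loss $e^{|a-b|}-1$ forces weights $\exp(\Omega(\gamma^{-1/2}))$. Table~\ref{tab} lists the consequences.

The hard problems contain a few \emph{rare} points, on which any predictor built from the other landmarks must overshoot badly. Cancelling the overshoot takes large weights on the rare points. The difficulty is to force such an overshoot for an arbitrary $K$ while the linear target stays bounded. We do this by fixing the ordinary landmarks first. We then move the rare points, in a way these landmarks cannot detect, to positions where a suitable linear target is small.

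This construction adapts to $K$, and adaptation is necessary. We give a random similarity function that handles each noiseless linear problem with weights nearly linear in $1/\gamma$. For the exponential loss, this separates fixed and random similarity functions superpolynomially.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Loss & Kernel, in \cite{kj12} & Kernel, here & Best fixed similarity, here\\ \hline
$|a-b|$ & $\Theta(\epsilon^{-1}\gamma^{-2})$ & unchanged & $\Theta(\epsilon^{-1}\gamma^{-2})$\\
$|a-b|^q$, $q>1$ & -- & $\Theta(\epsilon^{-1}\gamma^{-q-1})$ & $\tilde\Theta(\epsilon^{-1}\gamma^{-q-1})$\\
ranking & $O(m^{3/2}\epsilon^{-3/2}\gamma^{-3})$ & $\Theta(m\epsilon^{-1}\gamma^{-3})$ & $\tilde\Theta(m\epsilon^{-1}\gamma^{-3})$\\
$e^{|a-b|}-1$, $\epsilon$ fixed & -- & $\exp(\Theta(\gamma^{-1}))$ & $\exp(\Omega(\gamma^{-1/2}))$\\ \hline
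\end{tabular}
\caption{Worst-case weight bounds over all dimensions. $\tilde\Theta$ hides logarithmic factors.}
\label{tab}
\end{table}

\medskip\noindent{\bf Related Work}: Three lines of work are relevant.
a) \emph{Kernels used as similarities.} Srebro \cite{srebro} proved the tight bound $\Theta(1/(\epsilon\gamma^2))$ for classification, and \cite{kj12} adapts his argument and example. Balcan, Blum and Srebro \cite{bbs} improve the translation by allowing a subset of reasonable landmarks, but the margin is still squared. These results keep the kernel as the similarity function. Our upper bound is a small modification of Srebro's argument.
b) \emph{Lower bounds for all feature maps.} The closest technique is that of Daniely, Linial and Shalev-Shwartz \cite{dls}. They show that a predictor of moderate norm cannot vary quickly across a thin random slab unless it is large elsewhere, and they exploit this with label noise outside the slab. Our Lemma~\ref{lem:smooth} is a version of that fact, proved by a correlation computation of the kind used in \cite{dks}. This alone cannot bound admissibility, since the kernel predictor is also large outside the slab. The step that moves the rare points overcomes this. It uses concentration of measure, as constructions of adversarial examples do \cite{mdm}. We also use Ramsey's theorem to make a function depend only on order, as in \cite{yao,almm}.
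c) \emph{Randomized representations.} Our random similarity combines random features \cite{rr} with the idea of \cite{bbs} that a landmark can index a hypothesis. The construction in \cite{bbs} is for a known distribution, whereas ours must handle unknown distributions with heavy atoms. Randomized analogues of margin complexity are studied in \cite{kms}.

\section{Problem formulation and Preliminaries}

A \emph{similarity function} on $\mathcal X$ is any measurable $K:\mathcal X\times\mathcal X\to[-1,1]$. A learning problem is a distribution $\D$ on $\mathcal X$ with labels $y\in[-1,1]$, which may be random given $x$. A \emph{loss} is a convex function $\ell:[0,\infty)\to[0,\infty)$ with $\ell(0)=0$. We write
\[
\err(F)=\E\,\ell(|F(x)-y|),\qquad F_w(x)=\E_{x'\sim\D}[w(x')K(x,x')].
\]
Throughout, $0<\gamma\le1$, and $\Ball^n$ is the unit ball of $\R^n$. The letters $c,C$ denote positive absolute constants.

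\begin{defn}[Goodness \cite{kj12}]
A similarity function is $(\epsilon_0,B)$-good for a problem if $\err(F_w)\le\epsilon_0$ for some $w:\mathcal X\to[-B,B]$. A PSD kernel with feature map $\Phi$, where $\|\Phi\|\le1$, is $(\epsilon_0,\gamma)$-good if $\err(\ip{U}{\Phi(\cdot)})\le\epsilon_0$ for some $U$ with $\|U\|\le1/\gamma$.
\end{defn}

In \cite{kj12} the norm is exactly $1/\gamma$, which can be arranged by adding an unused coordinate. Our lower bounds for regression use only the following problems.

\begin{defn}
A problem on $\Ball^n$ is \emph{$\gamma$-linear} if $y=\ip Ux\in[-1,1]$ almost surely, for some $U$ with $\|U\|\le1/\gamma$.
\end{defn}

The inner product is a $(0,\gamma)$-good kernel for all $\gamma$-linear problems and all losses. We ask how well a single similarity function can serve these problems. It may depend on $n,\ell,\epsilon$ and $\gamma$, but like the kernel it is fixed before the problem is chosen.

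\subsection{Admissibility}

The benchmark is the following bound for the kernel itself.

\begin{thm}\label{thm:upper}
For every loss $\ell$ and every $\epsilon>0$, an $(\epsilon_0,\gamma)$-good PSD kernel is $\big(\epsilon_0+\epsilon,\ \ell(3/\gamma)/(\epsilon\gamma)\big)$-good as a similarity function.
\end{thm}

\subsection{Traps}\label{sec:traps}

Our main lower bounds come from a certificate that does not depend on the loss.

\begin{defn}[Trap]
A \emph{$(V,\eta,R)$-trap} for a similarity function $K$ on $\Ball^n$ consists of a unit vector $x_0$, finite lists of \emph{bulk points} $b_i$ and \emph{rare points} $r_j$ in $\Ball^n\cap x_0^\perp$, a vector $U\perp x_0$ with $\|U\|\le R$, and a functional
\[
Z(F)=\sum_i\alpha_iF(b_i)-\sum_j\lambda_jF(r_j),\qquad \|\alpha\|_1\le2,\quad\|\lambda\|_1\le1/V.
\]
With $y(x)=\ip Ux$, these must satisfy:
\begin{itemize}
\item[(T1)] $y\in[1/4,1/2]$ at all bulk and rare points, and $\sum_i\alpha_iy(b_i)\ge1/100$.
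\item[(T2)] $|Z(K(\cdot,x'))|$ is at most $\eta$ when $x'$ is $x_0$ or a bulk point, and at most $3/V$ when $x'$ is a rare point.
\end{itemize}
\end{defn}

A predictor with moderate coefficients and no rare landmarks has $Z(F)\approx0$. If it fits the bulk points, it must therefore take values of order $V$ on the rare points, although their labels are bounded.

The inner product on $\Ball^3$ has a three-point trap for every $V\ge1$:
\begin{equation}\label{eq:three}
x_0=e_3,\quad b=\frac{e_1}{2V},\quad r=\frac{e_1+e_2}2,\quad U=(V,1-V,0),\quad Z(F)=F(b)-\frac{F(r)}V.
\end{equation}
Here $y(b)=y(r)=1/2$ and $Z(\ip{\cdot}{x'})=-\ip{e_2}{x'}/(2V)$, so this is a $(V,0,2V)$-trap. These three points pose no difficulty for other similarity functions, such as the indicator of $x=x'$. Our main technical result is that every similarity function has a trap that is almost as strong.

\begin{thm}\label{thm:trap}
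Let $V\ge1000$, $0<\eta\le1/V$ and $n\ge C\eta^{-7}$. Every similarity function on $\Ball^n$ has a $(V,\eta,CV\log(1/\eta))$-trap.
\end{thm}

The proof gives each point a short block of coordinates and a long block. A thin random slab in the short block defines the bulk points and the functional $Z$. The remaining sample points lie outside the slab, where the natural target is large. We then replace the long block of each rare point while preserving its similarities to the bulk. The new long blocks are all aligned with one direction, and the target uses that direction to cancel its large values.

\section{Applications}

We now apply these tools to the learning tasks of \cite{kj12}. All proofs are in the supplementary material.

\subsection{Real-valued Regression}

\begin{thm}\label{thm:reg}
Let $\ell$ be a loss, $v\ge1$ and $0<\epsilon\le\ell(10^{-3})/2$. Put $B=v\ell(v)/\epsilon$ and let $A\ge B$. Suppose that
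\[
Cv\log A\le1/\gamma\qquad\text{and}\qquad n\ge CA^7.
\]
Then for every similarity function $K$ on $\Ball^n$ there is a finitely supported $\gamma$-linear problem such that:
\begin{itemize}
\item[(a)] $K$ is not $(\epsilon,B)$-good.
\item[(b)] If $d\le\ell(v)/(2\epsilon)$ landmarks $x'_j$ are drawn from $\D$, then with probability at least $1/2$ every predictor $\sum_jc_jK(\cdot,x'_j)$ with $\sum_j|c_j|\le A$ has error greater than $\epsilon$.
\end{itemize}
When $K$ is the inner product, the conditions $2000v\le1/\gamma$ and $n\ge3$ suffice.
\end{thm}

Part (b) applies directly to Algorithm~1 of \cite{kj12}, run with any norm constraint up to $A$. The obstruction therefore affects the learning algorithm as well as the goodness criterion.

\begin{cor}\label{cor}
(a) Fix $q\ge1$ and let $\ell(t)=t^q$. Suppose that $\epsilon$ and $\gamma\log\frac1{\epsilon\gamma}$ are at most a small constant depending on $q$. In dimension $(\epsilon\gamma)^{-O(q)}$ and above, a similarity function that is $(\epsilon,B)$-good for all $\gamma$-linear problems has
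\[
B=\Omega_q\left(\frac{1}{\epsilon\,\gamma^{q+1}\log^{q+1}\frac1{\epsilon\gamma}}\right).
\]
The inner product achieves $B=3^q/(\epsilon\gamma^{q+1})$.

(b) Let $\ell(t)=e^t-1$ and fix $\epsilon\le10^{-4}$. For small $\gamma$ and large enough dimension, any such similarity function has $B\ge\exp(c\gamma^{-1/2})$.
\end{cor}

As in the goodness criterion and the convex training problem of \cite{kj12}, the loss is evaluated on the predictor itself. Truncating predictions to $[-1,1]$ would give a different, non-convex criterion.

\subsection{Sparse and Ordinal Regression}

For the absolute loss, a separate argument removes the logarithms at the price of a much larger dimension. It covers two further models of \cite{kj12}. In ordinal regression with two labels $y=\pm1$, the unit-margin loss is $[1-y(F(x)-\vartheta)]_+$, where the threshold $\vartheta$ may be chosen freely. In the sparse model, $(\epsilon,B,\tau)$-goodness conditions the expectation defining $F_w$ on an event of probability $\tau$.

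\begin{thm}\label{thm:ramsey}
Let $\gamma\le1/2$ and $0<\epsilon\le1/4$, and let $n$ be large enough. For every similarity function $K$ on $\Ball^n$ there is a $\gamma$-linear problem with labels $\pm1$ on which $K$ is not $\big(\epsilon,\frac1{128\epsilon\gamma^2}\big)$-good, and is not $\big(\epsilon,\frac1{32\gamma^2},\tau\big)$-good for any $\tau>0$. This holds for both the absolute loss and the unit-margin ordinal loss.
\end{thm}

Rescaling the predictor, the threshold and the loss gives $B=\Omega(\gamma_1^2/(\epsilon\gamma^2))$ for the $\gamma_1$-margin loss when $\epsilon\le\gamma_1/4$. Hence the rates in Theorems~6 and~14 of \cite{kj12} are optimal among all fixed similarity functions.

\subsection{Ranking}

In the ranking model of \cite[Appendix F]{kj12}, a query is drawn, followed by $m$ conditionally i.i.d.\ documents. This gives query--document pairs $z_1,\dots,z_m$. Each pair has a gain $G(z)=2^{\mathrm{rel}(z)}-1\ge0$, and the normalized gains are
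\[
Y_i=\frac{G(z_i)}{\max_{\pi\in S_m}\sum_jG(z_j)/\log(1+\pi(j))}\in[0,\log2].
\]
Goodness is defined using the surrogate error $\E\sum_i(F(z_i)-Y_i)^2$, with landmarks distributed as $z_1$.

\begin{thm}\label{thm:rank}
Let $m\ge2$ and $\epsilon>0$.
\begin{itemize}
\item[(a)] A PSD kernel that is $(\epsilon_0,\gamma)$-good for ranking is $(\epsilon_0+\epsilon,9m/(\epsilon\gamma^3))$-good as a similarity function.
\item[(b)] If $\epsilon,\gamma\le c$, there is a problem with one query and three possible documents for which, for some $\epsilon_0$, the inner product is an $(\epsilon_0,\gamma)$-good kernel but not an $(\epsilon_0+\epsilon,cm/(\epsilon\gamma^3))$-good similarity function.
\item[(c)] If $\epsilon$ and $\gamma\log\frac m{\epsilon\gamma}$ are at most $c$ and $n\ge(m/(\epsilon\gamma))^C$, then for every similarity function $K$ on $\Ball^n$ there is a one-query problem for which, for some $\epsilon_0$, the inner product is an $(\epsilon_0,\gamma)$-good kernel but $K$ is not $\big(\epsilon_0+\epsilon,\ cm/(\epsilon\gamma^3\log^3\frac m{\epsilon\gamma})\big)$-good.
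\end{itemize}
\end{thm}

So the ranking bound of \cite{kj12} can be improved by a factor of order $\sqrt{m/\epsilon}$, while its cubic dependence on $1/\gamma$ cannot be improved.

\section{Randomized Similarity Functions}

The hard problems above are chosen after $K$. If $K$ is drawn at random and the problem does not depend on the draw, the growth of the loss no longer affects the exponent of $\gamma$.

\begin{thm}\label{thm:random}
Suppose that $\ell(t)\le e^{bt}-1$ for some $b\ge1$, and let $0<\epsilon<1$ and $\gamma\le1/2$. For every $n$ there is a random similarity function on $\Ball^n$ that, for each $\gamma$-linear problem, is $(\epsilon,B)$-good with probability at least $2/3$, where
\[
B=O_{b,\epsilon}\big(\gamma^{-1}\log^2(1/\gamma)\big).
\]
Conversely, if $\epsilon\le\ell(1/2)$ and $n\ge\gamma^{-2}$, any random similarity function with this success probability needs $B=\Omega(1/\gamma)$.
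\end{thm}

The hypothesis covers all the losses in Corollary~\ref{cor}. The theorem also shows that the corollary cannot be proved by averaging over a distribution of problems that is independent of $K$.

\section{Conclusion}

For power losses and for ranking, we determined the best admissibility guarantee available to any fixed similarity function, up to logarithmic factors. The kernel already attains it. For a loss of exponential growth, no fixed similarity function is polynomially admissible, although a random one is on noiseless problems.

Two gaps remain. We do not know whether the factor $\log A$ in Theorem~\ref{thm:reg} can be removed in general. For the exponential loss, it leaves the optimal bound between $\exp(c\gamma^{-1/2})$ and $\exp(C\gamma^{-1})$. Also, our lower bounds for arbitrary $K$ use a dimension that grows with $1/\gamma$, and the best similarity function in a fixed dimension is unknown.

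\appendix
\gdef\thesection{Appendix \Alph{section}}
\gdef\thesubsection{\Alph{section}.\arabic{subsection}}

\bigskip
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Proofs of the generic results}

This appendix proves two lemmas and then Theorems~\ref{thm:upper} and~\ref{thm:trap}. Lemma~\ref{lem:use} turns a trap into a hard distribution. Lemma~\ref{lem:smooth} supplies the coefficients of the trap.

Besides Hoeffding's inequality, we use three standard concentration bounds.
\begin{itemize}
\item[(F1)] A standard Gaussian $\xi\in\R^L$ has $\Pr[\|\xi\|>2\sqrt L]\le e^{-L/2}$.
\item[(F2)] Independent uniform unit vectors $\theta,\theta'\in\R^L$ have $\Pr[|\ip\theta{\theta'}|>1/2]\le2e^{-L/8}$.
\item[(F3)] If a subset of $\{\pm1\}^p$ has measure at least $e^{-M}$, then a uniform point lies within Hamming distance $\sqrt{2pM}$ of it with probability at least $1-e^{-M}$. This follows by applying both tails of the bounded differences inequality \cite{mcd} to the distance from the set.
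\end{itemize}

\begin{lem}\label{lem:use}
Let $v\ge1$, $0<\epsilon\le\ell(10^{-3})/2$ and $A\ge B=v\ell(v)/\epsilon$. Suppose that $K$ has a $(1000v,\frac1{1000A},R)$-trap. Let $\mu$ and $\nu$ be the distributions on the bulk and rare points proportional to $|\alpha|$ and $|\lambda|$ (if $\lambda=0$, take $\nu=\mu$ and count the bulk points as rare too). Set
\[
\pi_b=\frac{\epsilon}{\ell(10^{-3})},\qquad\pi_r=\frac\epsilon{\ell(v)},\qquad\D=(1-\pi_b-\pi_r)\delta_{x_0}+\pi_b\mu+\pi_r\nu .
\]
Let $F$ be either $F_w$ with $|w|\le B$, or $\sum_jc_jK(\cdot,x'_j)$ with $\sum_j|c_j|\le A$ and each $x'_j$ equal to $x_0$ or a bulk point. Then
\begin{equation}\label{eq:light}
\pi_b\,\E_\mu\ell(|F-y|)+\pi_r\,\E_\nu\ell(|F-y|)>\epsilon .
\end{equation}
\end{lem}

\begin{proof}
The loss is strictly increasing on $[10^{-3},\infty)$, because it is convex with $\ell(0)=0<\ell(10^{-3})$. In particular $\pi_r\le\pi_b\le1/2$, so $\D$ is a distribution.

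If \eqref{eq:light} fails, Jensen's inequality gives $\E_\mu|F-y|\le10^{-3}$ and $\E_\nu|F-y|\le v$. By (T1),
\[
Z(F)\ge\frac1{100}-\frac2{1000}-\frac{v+1/2}{1000v}>\frac6{1000}.
\]
On the other hand, (T2) gives
\[
Z(F_w)\le B\Big(\frac1{1000A}+\frac{3\pi_r}{1000v}\Big)\le\frac4{1000},
\]
and it gives $Z(F)\le1/1000$ for a predictor of the second kind. Either case is a contradiction.
\end{proof}

Write $\hat h(\omega)=\int h(t)e^{-i\omega t}dt$. Fix a real even Schwartz function $\psi$ with $0\le\hat\psi\le1$ and $\hat\psi=1$ on $[-1,1]$. For an integer $L\ge2$ and $0<a\le1/10$, define
\[
h_1(t)=\frac{\sign(t)\,\mathbf 1\{|t|\le a\}}{\Pr[|g|\le a]},\qquad\psi_L(t)=\sqrt L\,\psi(\sqrt L\,t),\qquad h_2=h_1*\psi_L,\qquad h=h_1-h_2,
\]
where $g$ is a standard normal variable.

\begin{lem}[Smoothing; compare \cite{dls}]\label{lem:smooth}
We have $\|h_1\|_\infty,\|h_2\|_\infty=O(1/a)$ and $\E|h_2(g)|\le3\|\psi'\|_1a\sqrt L$. Moreover, let $\theta$ be a uniform unit vector and $\xi$ a standard Gaussian in $\R^L$. Every measurable $F:\R^L\to[-1,1]$ satisfies
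\[
\E_\theta\big|\E_\xi\,h(\ip\theta\xi)F(\xi)\big|=O(e^{-L/16}/a).
\]
\end{lem}

\begin{proof}
The uniform bounds follow from the definitions, and $\|h_1\|_1\le3$. Since $\int h_1=0$,
\[
\E|h_2(g)|\le\|h_2\|_1\le\int|h_1(u)|\,\|\psi_L(\cdot-u)-\psi_L\|_1\,du\le3a\sqrt L\,\|\psi'\|_1 .
\]

For unit vectors $\theta,\theta'$ with inner product $\rho$, let $\Gamma(\rho)=\E_\xi\,h(\ip\theta\xi)h(\ip{\theta'}\xi)$. If $|\rho|\le1/2$, Fourier inversion of the bivariate Gaussian density gives
\[
\Gamma(\rho)=\frac1{4\pi^2}\iint\hat h(\omega)\hat h(\omega')\,e^{-(\omega^2+2\rho\omega\omega'+\omega'^2)/2}\,d\omega\,d\omega' .
\]
The exponential is at most $e^{-(\omega^2+\omega'^2)/4}$. Also $|\hat h|\le3$, and $\hat h$ vanishes on $[-\sqrt L,\sqrt L]$. Hence $|\Gamma(\rho)|=O(e^{-L/2})$ in this range. For all other $\rho$ we have $|\Gamma(\rho)|=O(a^{-2})$. By (F2), $\E_{\theta,\theta'}|\Gamma(\ip\theta{\theta'})|=O(a^{-2}e^{-L/8})$.

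Let $s(\theta)$ be the sign of $\E_\xi\,h(\ip\theta\xi)F(\xi)$. By Cauchy--Schwarz, the quantity to be bounded is
\[
\E_\xi\big[F(\xi)\,\E_\theta\,s(\theta)h(\ip\theta\xi)\big]\le\big(\E_{\theta,\theta'}\,s(\theta)s(\theta')\Gamma(\ip\theta{\theta'})\big)^{1/2}=O(e^{-L/16}/a).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We add a norm constraint to the regularization argument of \cite{srebro}. If $\|W\|\le1/\gamma$, the residual $\ip W{\Phi(x)}-y$ lies in $I=[-2/\gamma,2/\gamma]$. By convexity, the slopes of $\ell(|\cdot|)$ on $I$ are at most $\gamma\ell(3/\gamma)$ in absolute value. Choose a continuously differentiable convex function $\varphi$ that obeys the same slope bound on $I$ and is within $\epsilon/4$ of $\ell(|\cdot|)$ there. A Moreau envelope with a small parameter will do.

Let $W$ minimize
\[
\E\,\varphi(\ip W{\Phi(x)}-y)+\tfrac12\epsilon\gamma^2\|W\|^2\qquad\text{subject to }\|W\|\le1/\gamma.
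\]
Comparison with the vector $U$ that witnesses goodness gives $\err(\ip W{\Phi(\cdot)})\le\epsilon_0+\epsilon$. The optimality condition is
\[
\E\big[\varphi'(\ip W{\Phi(x)}-y)\,\Phi(x)\big]+\beta W=0
\]
for some $\beta\ge\epsilon\gamma^2$, since the multiplier of the constraint is nonnegative. Put $w(x)=-\E[\varphi'(\ip W{\Phi(x)}-y)\mid x]/\beta$. Then $F_w=\ip W{\Phi(\cdot)}$ and $|w|\le\ell(3/\gamma)/(\epsilon\gamma)$.\qed

\subsection{Proof of Theorem~\ref{thm:trap}}

Choose sufficiently large absolute constants $C_0,C_1,C_2$, in this order, and set
\[
L=\lceil C_2\log(1/\eta)\rceil,\qquad a=\frac1{C_0V\sqrt L},\qquad N=\Big\lceil\frac{C_1L}{a^2\eta^2}\Big\rceil .
\]
The choice of $C_0$ ensures $\E|h_2(g)|\le1/(2V)$. Since $V\le1/\eta$, we have $N=O(L^2\eta^{-4})$. The choice of $C_2$ therefore makes $N\le e^L$ and makes $Ne^{-L/16}/(a\eta)$ smaller than any desired absolute constant.

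An integer $p$, depending only on these parameters, is specified in Step 2. Let $\Omega=\{\xi\in\R^L:\|\xi\|\le2\sqrt L\}$. In $\R\times\R\times\R^L\times\R^p$, put
\[
x_0=(1,0,0,0),\qquad\iota(\xi,s)=\frac12\Big(0,\ 1,\ \frac\xi{2\sqrt L},\ \frac s{\sqrt p}\Big)\quad\text{for }\xi\in\Omega,\ s\in\{\pm1\}^p.
\]
These points lie in the unit ball.

\medskip\noindent{\bf Step 1: Sampling the functional.}
Independently draw a uniform unit vector $\theta\in\R^L$, standard Gaussians $\xi_1,\dots,\xi_N$ conditioned to lie in $\Omega$, and uniform $s_1,\dots,s_N\in\{\pm1\}^p$. Set
\[
x_i=\iota(\xi_i,s_i),\qquad t_i=\ip\theta{\xi_i},\qquad\alpha_i=h_1(t_i)/N,\qquad\lambda_i=h_2(t_i)/N .
\]
Each of $|\alpha_i|$ and $|\lambda_i|$ is $O(1/(aN))$, and hence at most $\eta/100$. We claim that with probability at least $0.9$,
\begin{gather}
\|\alpha\|_1\le2,\qquad\Big|\sum_i\alpha_i\Big|\le\eta,\qquad\sum_i\alpha_i\frac{t_i}a\ge\frac14,\qquad\|\lambda\|_1\le\frac1V,\label{eq:moments}\\
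\Big|\sum_{i=1}^N(\alpha_i-\lambda_i)K(x_i,x_j)\Big|\le\frac\eta4\qquad\text{for all }0\le j\le N.\label{eq:blind}
\end{gather}

Two observations apply to functions bounded by $O(1/a)$. By (F1), conditioning on $\Omega$ changes their means by at most $\eta/100$. By Hoeffding's inequality and the choice of $C_1$, an average of $N$ or $N-1$ independent copies deviates from its mean by more than $\eta/100$ with probability at most $2e^{-2L}$.

Applied conditionally on $\theta$, these observations give \eqref{eq:moments}, because
\[
\E|h_1(g)|=1,\qquad\E h_1(g)=0,\qquad\E[h_1(g)g/a]\ge0.4,\qquad\E|h_2(g)|\le1/(2V).
\]

For \eqref{eq:blind}, let $F_j(\xi)=\E_sK(\iota(\xi,s),x_j)$ on $\Omega$, and let $F_j=0$ elsewhere. This function is independent of $\theta$. By Lemma~\ref{lem:smooth} and Markov's inequality,
\[
|\E_\xi\,h(\ip\theta\xi)F_j(\xi)|\le\eta/100
\]
except with probability $O(e^{-L/16}/(a\eta))$. Given $\theta$ and $x_j$, the terms of \eqref{eq:blind} with $i\ne j$ are independent, so the two observations apply to them. The term with $i=j$ is at most $\eta/50$ in absolute value. A union bound over $j$ proves the claim.

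\medskip\noindent{\bf Step 2: Moving the rare points.}
For $1\le i\le N$, define the \emph{$i$-th profile} of $s\in\{\pm1\}^p$ to be the list of $N+1$ numbers
\[
K(\iota(\xi_i,s),x_j)\quad(0\le j\le N,\ j\ne i),\qquad\sum_{1\le j\le N,\ j\ne i}\alpha_jK(x_j,\iota(\xi_i,s)).
\]
Each number is $O(1/a)$ in absolute value. Rounding them down to multiples of $\eta/4$ partitions the cube into at most $S=(C/(a\eta))^{N+1}$ classes. Let $\mathcal C_i$ be the class that contains $s_i$.

The $i$-th partition does not depend on $s_i$. Hence the probability that $\mathcal C_i$ has measure less than $1/(100NS)$ is at most $1/(100N)$. Define
\[
M=\log(100NS)=O(NL),\qquad p=\lceil10^7LM/a^2\rceil .
\]
No estimate so far depends on $p$. We may thus fix an outcome of Step 1 for which \eqref{eq:moments} and \eqref{eq:blind} hold and every $\mathcal C_i$ has measure at least $e^{-M}$.

Now draw a uniform $\sigma\in\{\pm1\}^p$. Since $|t_i|\le2\sqrt L$, there is $k_i\in\{0,\dots,p\}$ with
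\[
\big|2\sqrt L\,(1-2k_i/p)-t_i\big|\le2\sqrt L/p .
\]
Let $\sigma^{(i)}$ be $\sigma$ with its first $k_i$ signs reversed. Then $\ip\sigma{\sigma^{(i)}}=p-2k_i$, and each $\sigma^{(i)}$ is uniform on the cube. By (F3) and Hoeffding's inequality, with probability at least $1-3Ne^{-M}>0$ the following hold for all $i$:
\begin{itemize}
\item some $s_i'\in\mathcal C_i$ is within Hamming distance $\sqrt{2pM}$ of $\sigma^{(i)}$;
\item $|\ip\sigma{s_i}|\le\sqrt{2pM}$.
\end{itemize}
Fix such $\sigma$ and $s_i'$. The choice of $p$ gives $2\sqrt L(1+2\sqrt{2pM})/p\le a/100$, so
\begin{equation}\label{eq:align}
\Big|\frac{2\sqrt L}p\ip\sigma{s_i'}-t_i\Big|\le\frac a{100},\qquad\Big|\frac{2\sqrt L}p\ip\sigma{s_i}\Big|\le\frac a{100}.
\end{equation}
The bulk points are the $x_i$ with $|t_i|\le a$, with coefficients $\alpha_i$. All other $\alpha_i$ vanish. The rare points are $r_i=\iota(\xi_i,s_i')$ for $1\le i\le N$, with coefficients $\lambda_i$.

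\medskip\noindent{\bf Step 3: Checking (T1).}
Take
\[
U=\Big(0,\ \frac34,\ \frac{\sqrt L}{4a}\,\theta,\ -\frac{\sqrt L}{4a}\,\frac\sigma{\sqrt p}\Big).
\]
Then $U\perp x_0$ and $\|U\|=O(\sqrt L/a)=O(V\log(1/\eta))$. The target is
\[
y(\iota(\xi,s))=\frac38+\frac1{16a}\Big(\ip\theta\xi-\frac{2\sqrt L}p\ip\sigma s\Big).
\]
By \eqref{eq:align}, up to an error of $1/1600$ it equals $3/8+t_i/(16a)$ at a bulk point $x_i$ and $3/8$ at a rare point. All these values lie in $[1/4,1/2]$. By \eqref{eq:moments} and $\eta\le10^{-3}$,
\[
\sum_i\alpha_iy(x_i)\ge\frac1{64}-\frac{3\eta}8-\frac2{1600}\ge\frac1{100}.
\]

\medskip\noindent{\bf Step 4: Checking (T2).}
Recall that the $i$-th profiles of $s_i$ and $s_i'$ differ by at most $\eta/4$ in each entry. For a landmark $x_j$ with $0\le j\le N$, replacing each $x_i$ by $r_i$ changes $\sum_i\lambda_iK(x_i,x_j)$ by at most $\|\lambda\|_1\eta/4+\eta/50$. The last term accounts for $i=j$. With \eqref{eq:blind}, this gives $|Z(K(\cdot,x_j))|\le\eta$.

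For a rare landmark $r_i$, the last profile entry and \eqref{eq:blind} give
\[
\Big|\sum_j\alpha_jK(x_j,r_i)\Big|\le\Big|\sum_j\alpha_jK(x_j,x_i)\Big|+\frac\eta4+\frac\eta{50}\le\|\lambda\|_1+\eta .
\]
We also have $|\sum_j\lambda_jK(r_j,r_i)|\le\|\lambda\|_1$. Hence $|Z(K(\cdot,r_i))|\le2/V+\eta\le3/V$.

Finally, the dimension used is $2+L+p=O(L^2N/a^2)=O(L^5\eta^{-6})=O(\eta^{-7})$. For larger $n$, restrict $K$ to a coordinate subspace.\qed

\section{Regression}

\subsection{Proof of Theorem~\ref{thm:reg}}

Set $V=1000v$ and $\eta=1/(1000A)$. Since $A\ge B\ge2v$, we have $\eta\le1/V$ and $\log(1/\eta)=O(\log A)$. Theorem~\ref{thm:trap} gives a trap with $\|U\|=O(v\log A)$, which is at most $1/\gamma$ when $C$ is large enough. For the inner product, use \eqref{eq:three} instead.

The distribution $\D$ of Lemma~\ref{lem:use}, with labels $y=\ip Ux$, is a $\gamma$-linear problem. Inequality \eqref{eq:light} proves (a). With probability at least $1-d\pi_r\ge1/2$, none of the $d$ landmarks comes from the component $\nu$. In that event \eqref{eq:light} proves (b).\qed

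\subsection{Proof of Corollary~\ref{cor}}

For (a), take $A=(\epsilon\gamma)^{-(q+1)}$ and $v=1/(C\gamma\log A)$. The hypotheses give $1\le v\le1/\gamma$, so $v^{q+1}/\epsilon\le A$ and Theorem~\ref{thm:reg} applies. The upper bound is Theorem~\ref{thm:upper}.

For (b), take $v=(3C\gamma)^{-1/2}$ and $A=v(e^v-1)/\epsilon$. For small $\gamma$ we have $1\le v\le\log A\le3v$, so Theorem~\ref{thm:reg} applies and rules out the weight bound $e^v$.\qed

\section{Sparse and Ordinal Regression}

\subsection{Proof of Theorem~\ref{thm:ramsey}}

Let $k$ be the largest even integer with $k+1\le\gamma^{-2}$, so that $k\ge\gamma^{-2}/4$. Put $B=k/(32\epsilon)$, and let $e_0,\dots,e_{n-1}$ be an orthonormal basis. Color each pair $1\le i<j<n$ by the triple
\[
\big(K(e_i,e_j),\ K(e_j,e_i),\ K(e_i,e_0)\big),
\]
with entries rounded down to multiples of $1/(2B)$. For large $n$, Ramsey's theorem gives $k+1$ indices all of whose pairs have the same color. Discard the largest, and rename the others $1,\dots,k$ in order. Then
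\[
|K(e_{2i},e_j)-K(e_{2i-1},e_j)|\le\frac1{2B}\qquad\text{for }1\le i\le k/2,\quad j\in\{0,\dots,k\}\setminus\{2i-1,2i\}.
\]
Give each of $e_1,\dots,e_k$ mass $4\epsilon/k$, give $e_0$ the remaining mass, and label $e_j$ by $(-1)^j$. This problem is $\gamma$-linear, with $U=\sum_{j=0}^k(-1)^je_j$.

In both models, a predictor has the form $F=\sum_{j=0}^kc_jK(\cdot,e_j)$. In the dense model with weights at most $B$, its coefficients satisfy
\[
\sum_{j\ge0}|c_j|\le B,\qquad\sum_{j\ge1}|c_j|\le k/8 .
\]
In the sparse model with weights at most $k/8$, we have $\sum_{j\ge0}|c_j|\le k/8\le B$ for every $\tau$, so the same two bounds hold. Consequently
\[
\sum_{i=1}^{k/2}\big(F(e_{2i})-F(e_{2i-1})\big)\le\frac k2\cdot\frac1{2B}\sum_{j\ge0}|c_j|+2\sum_{j\ge1}|c_j|\le\frac k2 .
\]
For either loss and any threshold, the losses at $e_{2i-1}$ and $e_{2i}$ sum to at least $2-(F(e_{2i})-F(e_{2i-1}))$. The expected loss is therefore at least $(4\epsilon/k)(k-k/2)=2\epsilon$.\qed

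\section{Ranking}

\subsection{Proof of Theorem~\ref{thm:rank}}

{\bf Part 1: Admissibility.}
By exchangeability, the ranking error equals $m\,\E(F(z_1)-Y_1)^2$. Apply Theorem~\ref{thm:upper} with the random label $Y_1$, the loss $t^2$ and excess error $\epsilon/m$. This proves (a).

\medskip\noindent{\bf Part 2: Tightness.}
We use Lemma~\ref{lem:use} with $\ell(t)=t^2$ and with $3\epsilon/m$ in place of $\epsilon$, taking $A=B=mv^3/(3\epsilon)$. For (b), use the trap \eqref{eq:three} with $v=1/(3000\gamma)$. For (c), use Theorem~\ref{thm:trap} with $v=1/(C\gamma\log\frac m{\epsilon\gamma})$. In both cases $v\ge1$ and $\|U\|+1\le1/\gamma$.

There is one query, and documents are drawn from the distribution $\D$ of the lemma. Give $x_0$ gain $1$. Consider a list containing one document of gain $G$ and $m-1\ge1$ copies of $x_0$. The normalized gain of that document is continuous in $G$. It tends to $0$ as $G\to0$ and to $\log2>1/2$ as $G\to\infty$. By (T1), we can thus assign each bulk or rare point $x$ a gain for which this value equals $y(x)$.

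Let $\bar y(x)=\E[Y_1\mid z_1=x]$ and $\kappa=m(\pi_b+\pi_r)=O(\epsilon)$. The documents $z_2,\dots,z_m$ all equal $x_0$ with probability at least $1-\kappa$. Hence $|\bar y-y|\le\kappa$ at bulk and rare points. Define
\[
f(x)=\ip{U+\bar y(x_0)x_0}{x}.
\]
Its weight vector has norm at most $1/\gamma$. It equals $\bar y$ at $x_0$ and equals $y$ at all bulk and rare points. With norms taken in $L^2(\D)$, it follows that $\|f-\bar y\|^2\le\kappa^3/m$.

Let $\epsilon_0$ be the ranking error of $f$, so that the inner product is an $(\epsilon_0,\gamma)$-good kernel. The ranking error of any $F$ is a constant plus $m\|F-\bar y\|^2$. If it is at most $\epsilon_0+\epsilon$, then $\|F-\bar y\|^2\le(\epsilon+\kappa^3)/m$. For small $\epsilon$ this gives
\[
\|F-f\|^2\le2\|F-\bar y\|^2+2\|f-\bar y\|^2\le\frac{2\epsilon+4\kappa^3}m\le\frac{3\epsilon}m .
\]
By Lemma~\ref{lem:use}, no $F_w$ with $|w|\le mv^3/(3\epsilon)$ satisfies this inequality. This proves (b) and (c).\qed

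\section{Randomized Similarity Functions}

We use the sub-Gaussian norm $\|X\|_{\psi_2}=\inf\{s>0:\E e^{X^2/s^2}\le2\}$ and three of its standard properties \cite{ver}.
\begin{itemize}
\item For independent centered variables, $\|\sum_jX_j\|_{\psi_2}^2=O(\sum_j\|X_j\|_{\psi_2}^2)$.
\item A coordinate of a uniform unit vector in $\R^k$ has norm $O(k^{-1/2})$.
\item If $\|X\|_{\psi_2}\le s$, then $\E(e^{|X|}-1)\le O(s)e^{O(s^2)}$.
\end{itemize}
We also use two classical Wishart identities for a $j\times k$ standard Gaussian matrix $G$. If $j\le k-2$, then $\E\operatorname{tr}(GG^\top)^{-1}=j/(k-j-1)$. If $j=k$ and $u$ is fixed, then $\|G^{-1}u\|$ has the law of $\|u\|/|g|$, with $g$ standard normal.

\subsection{Proof of Theorem~\ref{thm:random}}

{\bf Part 1: Admissibility.}
Choose $\delta>0$ small in terms of $b$ and $\epsilon$, then $\tau>0$ small in terms of these, and then $C'$ large in terms of all four. Below, $O(\cdot)$ hides only absolute constants. Set
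\[
N_0=\Big\lceil\frac1{\gamma^2\delta\tau}\Big\rceil,\qquad H=1+\log N_0,\qquad\Lambda=C'\sqrt{\log(1/\gamma)}.
\]
Partition $\Ball^n$ into finitely many measurable cells of diameter at most $\delta\gamma$, with representatives $\bar x_1,\dots,\bar x_J$. The vectors $\phi_i=(\bar x_i,e_i)/\sqrt2\in\R^{n+J}$ are linearly independent and have norm at most $1$. Draw independent standard Gaussians $g_1,\dots,g_J\in\R^{n+J}$. For $x$ in cell $i$ and $x'$ in cell $j$, define
\[
K(x,x')=\max\big\{-1,\ \min\{1,\ \ip{g_j}{\phi_i}/\Lambda\}\big\}.
\]

Fix a $\gamma$-linear problem. Discard the cells of mass zero and order the rest by mass, $p_1\ge p_2\ge\cdots$. Put $y_i=\ip U{\bar x_i}$. Then $|y-y_i|\le\delta$ on cell $i$, and $|y_i|\le2$.

We will find random coefficients $c_j$, an event $\mathcal E$ of probability at least $0.9$, and a deterministic set $T$ of cells of total mass at most $\tau$, with two properties.
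\begin{itemize}
\item[(P1)] Let $\zeta_i=\sum_jc_j\ip{g_j}{\phi_i}-y_i$. Then $\|\zeta_i\mathbf 1_{\mathcal E}\|_{\psi_2}$ is $O(\delta^{1/2})$ for $i\notin T$ and $O(\delta^{-1/2})$ for $i\in T$.
\item[(P2)] On $\mathcal E$ we have $|c_j|\le\bar c_j$, for deterministic numbers satisfying
\[
\bar c_j=O(\delta^{-1/2}),\qquad\sum_j\bar c_j=O(N_0\delta^{-1/2}),\qquad\frac{\bar c_j}{p_j}=O\Big(\frac{H^{3/2}}{\gamma\tau\sqrt\delta}\Big).
\]
\end{itemize}

\emph{Case 1: the cells beyond the first $N_0$ have mass at least $\tau/2$.}
Let $q_j$ be the distribution of the cell conditioned on $j>N_0$. Then $q_j\le2p_j/\tau$ and $q_j\le2/(\tau N_0)\le2\gamma^2\delta$. Put $u=\sqrt2\,(U,0)$, so that $\ip u{\phi_i}=y_i$, and let
\[
c_j=\sqrt{\pi/2}\,\|u\|\,q_j\sign\ip{g_j}u .
\]
We have $\E[c_jg_j]=q_ju$. Thus $\zeta_i$ is a sum of independent centered variables with sub-Gaussian norms $O(q_j/\gamma)$, and $\sum_jq_j^2/\gamma^2\le2\delta$. Both properties hold with $T$ empty, $\mathcal E$ the whole space and $\bar c_j=\sqrt{\pi/2}\,\|u\|q_j$.

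\emph{Case 2: those cells have mass less than $\tau/2$.}
Let $k\le N_0$ be the largest index with $p_k\ge\tau/(2kH)$. Such an index exists, since otherwise the total mass would be less than $\tau$. By maximality, $T=\{i:i>k\}$ has mass at most $\tau$. Put
\[
u=\begin{cases}\sqrt2\,(U,0)&\text{if }k\ge\gamma^{-2},\\ \sqrt2\,\big(0,\sum_{j\le k}y_je_j\big)&\text{otherwise.}\end{cases}
\]
Then $r:=\|u\|=O(\min\{1/\gamma,\sqrt k\})$. The difference $\ip u{\phi_i}-y_i$ vanishes for $i\le k$ and has absolute value at most $2$ for $i>k$. If $u=0$, zero coefficients suffice, so assume $u\ne0$.

We use only the first $k$ cells as landmarks. For a subspace $\mathcal S$ containing $\phi_1,\dots,\phi_k$, let $P$ be the orthogonal projection onto $\mathcal S$, and let $G:\R^k\to\mathcal S$ have columns $Pg_j$. The coefficient vector $\mathbf c\in\R^k$ will be a function of $G$. We have
\begin{equation}\label{eq:zeta}
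\zeta_i=\ip{G\mathbf c-u}{\phi_i}+\sum_{j\le k}c_j\ip{g_j}{\phi_i-P\phi_i}+\big(\ip u{\phi_i}-y_i\big).
\end{equation}
The last two terms vanish for $i\le k$. Given $G$, the second term is a centered Gaussian with variance at most $\|\mathbf c\|^2$. For (P1), it therefore suffices to bound the first term and to ensure that
\begin{equation}\label{eq:cnorm}
\|\mathbf c\|=O\big(r/\sqrt{\delta k}\big)=O(\delta^{-1/2})
\end{equation}
on an event $\mathcal E_0$ that is determined by $G$ and has probability at least $0.95$.

Suppose first that $k<2/\delta$. Take $\mathcal S=\operatorname{span}\{\phi_1,\dots,\phi_k\}$ and $\mathbf c=G^{-1}Pu$. With probability $0.95$ we have $\|\mathbf c\|=O(r)$, which implies \eqref{eq:cnorm}. The first term of \eqref{eq:zeta} is $\ip{Pu-u}{\phi_i}$. It vanishes for $i\le k$ and is at most $r=O(\delta^{-1/2})$ in absolute value otherwise.

Suppose next that $k\ge2/\delta$. Take $\mathcal S$ of dimension $k+1$, containing $u$ as well. With $\beta=\delta^2k$, define
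\[
\mathbf c'=G^\top(GG^\top+\beta I)^{-1}u,\qquad z=u-G\mathbf c',\qquad Q=\beta\,u^\top(GG^\top+\beta I)^{-1}u .
\]
Direct calculation gives $Q=\ip uz=\|z\|^2+\beta\|\mathbf c'\|^2$. Let $d=\lceil\delta k\rceil$, so that $2\le d<k$. Apply Cauchy interlacing to a principal submatrix of $GG^\top$ of order $k-d$, and use the first Wishart identity:
\[
\E\operatorname{tr}\beta(GG^\top+\beta I)^{-1}\le d+1+\beta\,\frac{k-d}{d-1}=O(\delta k).
\]
By rotation invariance, $\E Q$ is $r^2/(k+1)$ times the left side, so $\E Q=O(\delta r^2)$. The event $\mathcal E_0=\{Q\le C\delta r^2\}$ thus has probability at least $0.95$. On this event $Q\le r^2/2$, since $\delta$ is small.

Put $\mathbf c=\mathbf c'/(1-Q/r^2)$. It satisfies \eqref{eq:cnorm} on $\mathcal E_0$, and
\[
G\mathbf c-u=-\frac{z_\perp}{1-Q/r^2},
\]
where $z_\perp$ is the component of $z$ orthogonal to $u$. The law of $G$ is invariant under orthogonal maps of $\mathcal S$ that fix $u$. Hence, given $Q$ and $\|z_\perp\|$, the direction of $z_\perp$ is uniform in the $k$-dimensional space $\mathcal S\cap u^\perp$. Since $\|z_\perp\|^2\le Q$, the first term of \eqref{eq:zeta}, multiplied by $\mathbf 1_{\mathcal E_0}$, has sub-Gaussian norm $O(r\sqrt{\delta/k})=O(\sqrt\delta)$. This proves (P1) for any $\mathcal E\subseteq\mathcal E_0$.

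For both ranges of $k$, the law of $\mathbf c$ is rotation invariant in $\R^k$. So $\|\mathbf c\|_\infty=O(\|\mathbf c\|\sqrt{H/k})$ with probability $0.95$. Let $\mathcal E$ be the intersection of this event with $\mathcal E_0$. For $j\le k$ we may take
\[
\bar c_j=O\Big(\min\Big\{\frac1{\sqrt\delta},\ \frac{r\sqrt H}{k\sqrt\delta}\Big\}\Big).
\]
Since $p_j\ge\tau/(2kH)$ and $r=O(1/\gamma)$, this proves (P2).

\emph{Bounding the loss.}
Set $w=\Lambda c_j/p_j$ on cell $j$. On $\mathcal E$, property (P2) gives $|w|=O_{b,\epsilon}(\gamma^{-1}\log^2(1/\gamma))$. Also on $\mathcal E$, for $x$ in cell $i$,
\[
|F_w(x)-y|\le\delta+|\zeta_i|+\sum_j\bar c_jX_{ij},\qquad X_{ij}=\big[\,|\ip{g_j}{\phi_i}|-\Lambda\,\big]_+ .
\]
For fixed $i$ the variables $X_{ij}$ are independent, and a Gaussian integral gives $\E e^{\Lambda X_{ij}}\le1+e^{-\Lambda^2/2}$. For large $C'$, (P2) gives $3b\bar c_j\le\Lambda$ and $3b\sum_j\bar c_j\le N_0\Lambda$. By convexity of the exponential,
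\[
\E\exp\Big(3b\sum_j\bar c_jX_{ij}\Big)\le\prod_j\Big(1+\frac{3b\bar c_j}\Lambda e^{-\Lambda^2/2}\Big)\le\exp\big(N_0e^{-\Lambda^2/2}\big).
\]
For nonnegative $s_1,s_2,s_3$ we have $\ell(s_1+s_2+s_3)\le\sum_l(e^{3bs_l}-1)$. Combining this with (P1),
\[
\E\big[\mathbf 1_{\mathcal E}\err(F_w)\big]\le(e^{3b\delta}-1)+O(b\sqrt\delta)\,e^{O(b^2\delta)}+\tau e^{O(b^2/\delta)}+\Big(\exp\big(N_0e^{-\Lambda^2/2}\big)-1\Big).
\]
Choosing $\delta$, $\tau$ and $C'$ in turn makes the right side at most $\epsilon/10$ for all $\gamma\le1/2$. By Markov's inequality, $\mathcal E$ occurs and $\err(F_w)\le\epsilon$ with probability at least $0.8$.

\medskip\noindent{\bf Part 2: Tightness.}
Take the uniform distribution on $k=\lfloor\gamma^{-2}\rfloor$ orthonormal vectors, with independent uniform labels $y_i=\pm1$. Every labeling is $\gamma$-linear. If $|w|\le B$ and $\err(F_w)\le\epsilon\le\ell(1/2)$, then Jensen's inequality gives $\E|F_w-y|\le1/2$. Hence
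\[
\frac12\le\E[yF_w]\le\frac Bk\sum_j\Big|\frac1k\sum_iy_iK(e_i,e_j)\Big| .
\]
For each $K$, the right side has expectation at most $B/\sqrt k$ over the labels. The success probability, averaged over the labels, is therefore at most $2B/\sqrt k$. It can be at least $2/3$ for every labeling only if $B\ge\sqrt k/3$.\qed

\end{document}
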